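# Evaluating a Cluster Hierarchy with Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels it takes to estimate, within $\eta$, the error of the best $m$-node pruning of a hierarchical clustering. In the worst case over all trees and all $m$, the answer is $(1/\eta)^{\Theta(\log 1/\eta)}$ for any fixed number of query batches, and polynomial in $1/\eta$ for fully adaptive queries.

## 1. Introduction

Cluster-based active learning (Dasgupta & Hsu, 2008; Kpotufe et al., 2015) arranges unlabeled data in a tree and spends its labels looking for a pruning whose clusters are nearly pure. This pays off only if a small pruning of that kind exists. Dasgupta and Hsu check the premise by plotting the error of the best pruning against its size, and they use these plots to compare trees built from different representations of text. But computing such a plot exactly takes all the labels. Can a learner evaluate a hierarchy before paying to use it?

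**Estimating without learning.** Finding a good $m$-node pruning and labeling it can take $\Omega(m)$ queries. For some hypothesis classes, it is known to be much cheaper to find out whether a good hypothesis exists (Kearns & Ron, 2000; Balcan et al., 2012). The closest result is due to Blum and Hu (2018), who estimate the error of the best union of $d$ intervals from $O(\eta^{-6}\log 1/\eta)$ labels, whatever $d$ is. They cut the line into small pieces that interact only through a shared budget, and solve a few random pieces. Prunings of an unbalanced tree do not decompose in this way. A cluster becomes available only when all its ancestors are split, and whether those splits are worthwhile depends on everything beneath them.

**The role of batches.** We show that the number of labels can nonetheless be made independent of $m$, the size and shape of the tree, and the number of classes. What matters is how often the estimator may look at the answers before choosing more queries.

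- One batch of $(1/\eta)^{O(\log 1/\eta)}$ labels suffices (Theorem 1).
- With full adaptivity, $(1/\eta)^{O(1)}$ labels suffice (Theorem 2).
- With $r$ batches, $(1/\eta)^{\Omega(\log(1/\eta)/r)}$ labels are necessary (Theorem 3).

Thus the first bound is tight, up to the constant in the exponent, for every fixed $r$. Adaptivity saves a superpolynomial factor, and reaching a polynomial budget takes $\Omega(\log 1/\eta)$ batches. Our constants are very large and we make no practical claims. The exact tradeoff for growing $r$ remains open.

**Our approach.** We reduce the problem to finding the cheapest cut in a shallow tree, which is an optimal stopping problem. Chen and Goldberg (2018) treat such problems through network flows. They write the value as a series with remainder $O(1/J)$ after $J$ nested terms, which would give an estimator with $\exp(\mathrm{poly}(1/\eta))$ labels here. Multilevel methods (Syed & Wang, 2023) are nearly optimal at fixed depth but exponential in the depth. We keep the flow viewpoint and construct a series with geometric convergence. Its nesting depth of $O(\log 1/\eta)$ is what matches the lower bound.

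## 2. Prunings and Hidden Decisions

Suppose each split carries a price. A long chain of splits that shed one point apiece then acts as a toll. Imagine many tolls of $1/2$, each guarding many subclusters. Each subcluster is worth $0$ or $1$, and paying a toll earns the average worth behind it.

In one data set, the subclusters behind any given toll all have the same worth, and half the tolls are worth paying. The average profit is $1/4$. In another, every toll guards an even mixture, and the profit is $0$. A random subcluster looks the same in both. To tell them apart, one must evaluate two subclusters behind the same toll.

These two data sets can themselves serve as the subclusters of a larger example. Each such nesting costs only a factor of $4$ in the gap, so accuracy $\eta$ leaves room for about $\log(1/\eta)$ of them. Moreover, the tree can have tolls at every depth, with the labels deciding which are refunded. An adaptive estimator can locate the real tolls and branch there, while a single batch must branch everywhere. Section 4 makes this precise.

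## 3. A Framework for Evaluating Hierarchies

### 3.1. Preliminary Definitions

**The best pruning.** Let $T$ be a known binary tree whose $n$ leaves are points with fixed, hidden labels. Node $v$ holds a fraction $w_v$ of the points. Its impurity $\epsilon_v$ is the fraction of its points outside its most common class. A *pruning* $P$ is a set of nodes that partitions the points. It *splits* its $|P|-1$ strict ancestors, and its error is $\epsilon(P)=\sum_{v\in P}w_v\epsilon_v$. Given $T$, $m$ and $\eta\in(0,1/2)$, an estimator must return
$$\epsilon^*(m)=\min_{|P|\le m}\epsilon(P)$$
within $\eta$, with probability at least $2/3$. We count only label queries. The queries in a *batch* are all chosen before any of them is answered.

**Layered problems.** A *layered problem* of height $H$ consists of a finite rooted tree with all leaves at depth $H$, a known positive distribution on the leaves, and hidden costs $Z_v\in[2,3]$. We write $x$ for a random leaf and $\mathbb E[\,\cdot\mid v]$ for conditioning on $x$ lying at or below $v$. A *cut* $C$ contains exactly one node $C(x)$ on the path to each leaf $x$. The *value* of the problem is
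$$V=\min_C \mathbb E\,Z_{C(x)}.$$
A *draw* at $v$ samples a leaf conditioned on $v$ and reveals the costs on its path from the root.

**Lemma 1** *With probability $0.9$, one can recover $\epsilon^*(m)$ within $\eta$ from $\eta^{-O(1)}$ labels, together with $\eta^{O(1)}$-accurate values of $\eta^{-O(1)}$ layered problems of height $\eta^{-O(1)}$. Their trees and distributions depend only on $T,m,\eta$, and each cost is computed from $\eta^{-O(1)}$ labels. The points behind all these labels are chosen at random in advance.*

*Proof.* Put $\gamma=\eta/5$. We may assume $n\ge 1/\gamma$, since otherwise we can query every point.

*Blocks.* Call $v$ heavy if $w_v>\gamma$. A *twig* is the subtree of a non-heavy child of a heavy node. The heavy nodes form at most $2/\gamma$ paths, in which every node but the last has exactly one heavy child. Cut each path from the top into *blocks*, ending a block as soon as its attached twigs weigh more than $\gamma^2$. There are $p\le\gamma^{-2}+2/\gamma$ blocks.

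A pruning partly splits at most one block per path. Collapse the pruning to the top node of each such block. Each collapse merges one cluster with twigs of weight at most $\gamma^2$, so the total error rises by at most $2\gamma$. We may therefore restrict to prunings whose split heavy nodes form an ancestor-closed union $S$ of blocks.

Given $S$, the heavy clusters of the pruning are top nodes of blocks, whose impurities we estimate directly. It remains to find the least error $f_S$ attainable in the twigs attached to $S$ with $b=m-1-|S|\ge0$ splits.

*Prices.* Let $F_B(\lambda)$ be the minimum, over prunings of the twigs of block $B$, of the error plus $\lambda$ per split. Then
$$f_S-\gamma\ \le\ \max_{\lambda\ge0}\Big(\sum_{B\subseteq S}F_B(\lambda)-\lambda b\Big)\ \le\ f_S .$$
Indeed, by linear programming duality the middle term is the least error of randomized prunings with at most $b$ expected splits. A basic optimal solution randomizes in at most one twig, and leaving that twig unsplit costs at most $\gamma$.

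The maximum is attained at some $\lambda\le1/\max(b,1)$. Let $\bar b$ be the least power of two that is at least $\max(b,1)$. Rounding $\lambda$ up to a positive multiple of $\gamma/\bar b$ loses at most $\gamma$, so each $\bar b$ needs only $O(1/\gamma)$ prices.

As $S$ varies, $\bar b$ takes $O(p\log 2p)$ values. This is a lemma of Goemans (see Radzik, 1992), with the following proof. From $2s+1$ values of $\bar b$ we can extract $s$ positive budgets, each at least twice the previous one. Their $2^s$ subset sums are distinct. Each is an integer combination of $m-1$ and the $p$ block sizes with coefficients in $[-s,s]$, so $2^s\le(2s+1)^{p+1}$.

It now suffices to estimate polynomially many numbers $F_B(\lambda)$, and the impurities of the top nodes, each within $\gamma/(2p)$.

*Layers.* Fix $B$ and $\lambda>0$. Let $W>0$ be the weight of the twigs of $B$, and put $\xi=1/\lceil10p/\gamma\rceil$. Define the toll $t_v=\sum_u\lambda/w_u$, summed over the strict ancestors $u$ of $v$ within its twig. Then $F_B(\lambda)/W\le1$ is the minimum over prunings of the weighted average of $\epsilon_v+t_v$.

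For $h=0,\dots,\xi^{-2}$, let $P_h$ be the pruning formed by the deepest nodes with toll at most $h\xi$. These nested prunings are our layers. Give a node probability $w_v/W$ and cost $\epsilon_v+t_v$, and add a root of cost $1+1/\xi$. Every cut below the root is a pruning, so the value is at least $F_B(\lambda)/W$.

Conversely, take an optimal pruning. Refine each of its nodes with $t_v\le1/\xi$ to layer $\lceil t_v/\xi\rceil$. This adds at most $\xi$ in toll and no error. The other nodes hold at most a $\xi$ fraction of the weight, by Markov's inequality. Replace them by their ancestors in the last layer. The value is thus at most $F_B(\lambda)/W+2\xi$.

Finally, replace each $\epsilon_v$ by its empirical value on $s$ random points. The change is at most the Euclidean error of the vector of class frequencies, whose mean is at most $s^{-1/2}$. Summing over layers, the expected change in the value is at most $(\xi^{-2}+1)s^{-1/2}$. For polynomial $s$, with probability $0.9$, all values and top-node impurities are within $\xi$. An affine rescaling puts the costs in $[2,3]$. ∎

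**Flows.** A *flow* is a function $Y\ge0$ on the leaves with $\mathbb E[Y\mid v]\le Z_v$ for all $v$. Summing over a cut gives $\mathbb EY\le V$. Every flow can be increased to one with $\mathbb EY=V$: raise its coordinates until every path contains a tight constraint, and take the cut of topmost tight nodes.

### 3.2. The Algorithm

Algorithm 1 builds a flow in rounds. Each leaf sends flow at a rate that doubles, unless a randomized congestion test fires. A similar device appears in Ghaffari's (2016) algorithm for independent sets.

**Algorithm 1** Estimating the value of a layered problem

```
Input: accuracy ξ; a congestion test for each round
J ← O(log 1/ξ)
repeat O(4^J / ξ²) times
  Draw a leaf x at the root; ρ_0 ← 1
  for j = 0, ..., J−1 do
    Run the round-j test on (x, ρ_j) with fresh randomness
    ρ_{j+1} ← ρ_j / 4 if it fires, and 2ρ_j otherwise
  end for
  Record ρ_0 + ... + ρ_{J−1}
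end repeat
Return the average of the records
```

The tests before round $j$ determine the joint law of $(x,\rho_0,\dots,\rho_j)$, and hence the quantities in Table 1.

*Table 1.* Quantities at node $v$ in round $j$.

| Name | Definition |
|---|---|
| load | $\ell_j(v)=\mathbb E[\rho_j\mid v]$ |
| remaining capacity | $c_j(v)=Z_v-\sum_{i<j}\ell_i(v)$ |
| slack | $z_j(v)=c_j(v)/\ell_j(v)$ |
| pressure at rate $\theta$ | $\pi_j(v,\theta)=\mathbb E[\min(\rho_j,\theta)\mid v]/c_j(v)$ |
| load distribution $\mu_{j,v}$ | law of $(x,\rho_j)$ given $v$, reweighted by $\rho_j/\ell_j(v)$ |

Put $\kappa=1/180000$. The round-$j$ test is *valid* if it has two properties.

- **(A)** For every $v$ with $z_j(v)\le5$, it fires with probability at least $6/7$ on a sample from $\mu_{j,v}$.
- **(B)** If $\pi_j(u,\rho)<\kappa$ for every $u$ on the path to $x$, it fires on $(x,\rho)$ with probability at most $0.01$.

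**Lemma 2** *There is an absolute constant $\beta<1$ with the following property. If the tests of rounds $0,\dots,J-1$ are valid, then $z_j\ge2$ everywhere for $j\le J$, and*
$$0\le V-\sum_{j<J}\mathbb E\rho_j\le5\beta^J .$$

*Proof.* With $g_j=\ell_{j+1}/\ell_j\in[1/4,2]$, we have
$$z_{j+1}=(z_j-1)/g_j. \tag{1}$$
Initially $z_0=Z\ge2$. If $z_j>5$, then $z_{j+1}\ge2$. If $2\le z_j\le5$, then (A) gives $g_j\le\frac67\cdot\frac14+\frac17\cdot2=\frac12$, and again $z_{j+1}\ge2$.

It follows that $\sum_{j<J}\ell_j(x)$ is a flow. Increase it to a flow $Y$ with $\mathbb EY=V$. For $j\le J$, put $R_j(x)=Y(x)-\sum_{i<j}\ell_i(x)$, so that $R_j\ge0$ and $\mathbb E[R_j\mid v]\le c_j(v)$. For a small $a\in(0,1)$, define
$$\Phi_j=\mathbb E[R_j\rho_j^{-a}],\qquad \beta=0.99\cdot2^{-a}+0.01\cdot4^a .$$

Let $G$ be the event that some $u$ on the path has $\pi_j(u,\rho_j)\ge\kappa$. Pressure is nondecreasing in the rate. So on $G\cap\{\rho_j\le\theta\}$, the path meets a node with $\pi_j(u,\theta)\ge\kappa$. Summing over the topmost such nodes,
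$$\mathbb E[R_j\mathbf 1_G\mathbf 1(\rho_j\le\theta)]\le\kappa^{-1}\,\mathbb E\min(\rho_j,\theta).$$
Integrating against $a\theta^{-a-1}d\theta$ over $(0,\infty)$ gives
$$\mathbb E[R_j\rho_j^{-a}\mathbf 1_G]\le\frac{\mathbb E\rho_j^{1-a}}{\kappa(1-a)} .$$
Two uses of Jensen's inequality, conditionally on $x$, give $\mathbb E[\ell_j(x)\rho_j^{-a}]\ge\mathbb E\ell_j(x)^{1-a}\ge\mathbb E\rho_j^{1-a}$. Therefore, by (B),
$$\begin{aligned}
\Phi_{j+1}&\le\beta\,\mathbb E[(R_j-\ell_j(x))\rho_j^{-a}]+(4^a-\beta)\,\mathbb E[R_j\rho_j^{-a}\mathbf 1_G]\\
&\le\beta\Phi_j+\Big(\frac{4^a-\beta}{\kappa(1-a)}-\beta\Big)\mathbb E\rho_j^{1-a}.
\end{aligned}$$
For small enough $a$, we have $\beta<1$ and the last bracket is negative. Hence $\Phi_J\le3\beta^J$. Finally, $\ell_J(x)\le3/2$, so $\mathbb E[\rho_J^{-a}\mid x]\ge2/3$ and $\mathbb ER_J\le5\beta^J$. ∎

Each record is at most $2^J$. With valid tests, Chebyshev's inequality shows that Algorithm 1 returns $V$ within $\xi$ with probability $0.9$. Taking medians makes this reliable enough for all the problems of Lemma 1 at once.

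Both of our tests use the following fact:
$$z_j(u)\le600\ \Longrightarrow\ \Pr_{(x,\rho)\sim\mu_{j,u}}\big[\pi_j(u,\rho)\ge3\kappa\big]\ge0.99. \tag{2}$$
To see this, note that $\pi_j(u,\theta)\ge\mu_{j,u}(\rho_j\le\theta)/z_j(u)$. A distribution function evaluated at its own sample is below $0.01$ with probability at most $0.01$.

### 3.3. Sampling in One Batch

**Theorem 1** *For every $T$ and $m$, a single batch of $(1/\eta)^{O(\log1/\eta)}$ labels suffices to estimate $\epsilon^*(m)$ within $\eta$.*

*Proof.* The round-$j$ test on $(x,\rho)$ examines every node $u$ on the path. It makes $s$ draws at $u$ and runs the earlier rounds on each, obtaining rates $\rho'_0,\dots,\rho'_j$. It then averages
$$\min(\rho'_j,\rho)-2\kappa\Big(Z_u-\sum_{i<j}\rho'_i\Big).$$
The test fires if the average is positive at some $u$.

This quantity has magnitude $O(2^j)$ and mean $c_j(u)(\pi_j(u,\rho)-2\kappa)$. By Lemma 2, $c_j(u)\ge2\ell_j(u)\ge2\cdot4^{-j}$. Take $s=O((H+1)64^j)$. Whenever $|\pi_j(u,\rho)-2\kappa|\ge\kappa$, the average then has the sign of its mean, except with probability $0.01/(H+1)$. A union bound gives (B), and (2) with $u=v$ gives (A).

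If the first $j$ rounds take $A_j$ draws per leaf, then $1+A_{j+1}\le(1+(H+1)s)(1+A_j)$. So $A_J\le(H2^J)^{O(J)}$, where $H=\eta^{-O(1)}$ and $J=O(\log1/\eta)$. The choice of draws never depends on a cost. By Lemma 1, all the labels can be requested together. ∎

### 3.4. Active Sampling

**Theorem 2** *For every $T$ and $m$, $(1/\eta)^{O(1)}$ adaptive label queries suffice to estimate $\epsilon^*(m)$ within $\eta$.*

The previous test multiplies the cost by $\mathrm{poly}(1/\eta)$ in each round. We reduce this factor to a constant by using early, cheap rounds to discard most nodes of the path.

Let $D_i=(H+1)\Lambda^i$, for a constant $\Lambda\ge512$ chosen later. Assume inductively that for each $i<j$, the round-$i$ test is valid and always uses at most $D_{i+1}/16$ draws. All constants below are independent of $\Lambda$.

**Lemma 3** *For $i\le j$, a sample from $\mu_{i,v}$ costs at most $D_i$ expected draws. For $\tau\in(0,1)$, both $q_i(v)=1/z_i(v)$ and $\pi_i(v,\theta)$ can be estimated with mean absolute error $\tau$ from $O(\tau^{-2}D_i)$ expected draws.*

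*Proof.* Sampling $\mu_{0,v}$ takes one draw. To sample $\mu_{l+1,v}$, sample $\mu_{l,v}$, run round $l$, and accept with probability $\rho_{l+1}/(2\rho_l)\ge1/8$. The expected cost is at most $8(D_l+D_{l+1}/16)\le D_{l+1}$.

By (1), $q_{l+1}=g_lq_l/(1-q_l)$. Here $q_0=1/Z_v$ is known, and $g_l$ is the mean of $\rho_{l+1}/\rho_l$ under $\mu_{l,v}$. Run this recursion with estimates of $g_l$, clipping to $[0,1/2]$. Each step multiplies the error by at most $8$ and adds the error in $g_l$. Use $\lceil4\tau^{-2}256^{\,i-1-l}\rceil$ samples for $g_l$, each costing at most $D_{l+1}$. This allocation, in the style of Giles (2008), makes both the error and the cost geometric series with the claimed sums. Finally, $\pi_i(v,\theta)$ is $q_i(v)$ times the mean of $\min(1,\theta/\rho_i)$ under $\mu_{i,v}$. ∎

**Screening.** A node is redundant if a later node with about the same slack is almost sure to follow. We detect this in stages $k=1,\dots,K$, with *lags* $d_k$. The first lag is the least power of two that is at least $\max(j,1)$, and the lags halve until $d_K=1$. Stage $k$ uses round $i_k=\max(j-d_k,0)$. Writing $d=d_k$ and $i=i_k$, its parameters are
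$$\delta=\frac{16^{-d}}{602},\qquad\tau=\frac{\delta}{6(601\cdot2^d)^2},\qquad s=\lceil2/\delta\rceil,\qquad N_k=\frac{8^ds}{\tau}.$$
Put $N_0=H+1$. Every node survives stage $0$. A survivor $u$ of stage $k-1$ undergoes stage $k$ as follows.

1. Compute $\hat q\in[0,1/2]$ that is within $\tau$ of $q_i(u)$, except with probability $\delta/(2+2N_{k-1})$. The *color* of $u$ is $\lfloor\hat q/\tau\rfloor$. In stage 1 we have $i=0$, so this step is exact and free.
2. Sample $s$ leaves from $\mu_{i,u}$. On each path, with fresh randomness, run stages $1,\dots,k-1$ on the nodes strictly below $u$, and color the survivors as in step 1.
3. Let $u$ survive if at least one of these paths has no such survivor of its color.

For the analysis, imagine that every node of the tree has been screened, with independent randomness for each node and stage. We call this randomness the *coins*. Rates change by a factor in $[1/4,2]$ per round, so for $i_k\le i'\le j$, the leaf probabilities under $\mu_{i',v}$ are at most $8^{d_k}$ times those under $\mu_{i_k,v}$.

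**Lemma 4** *(a) For $i_k\le i'\le j$ and $x\sim\mu_{i',v}$, the path from $v$ to $x$ has at most $N_k$ survivors of stage $k$ in expectation.*

*(b) Suppose $u$ survived stage $k-1$, and $x\sim\mu_{i_k,u}$. With probability at least $1-\delta$, the path from $u$ to $x$ contains a stage-$k$ survivor of the color of $u$, and the estimates at $u$ and at the first such survivor are $\tau$-accurate.*

*Proof.* Fix a color. Call a node *eligible* if it survives stage $k-1$ and receives this color. Let $\alpha_t$ be the probability that a path from $\mu_{i_k,t}$ has no eligible node strictly below $t$. An eligible $t$ survives with probability $1-(1-\alpha_t)^s\le s\alpha_t$.

Along a path from $\mu_{i_k,v}$, the expected sum of $\alpha_t$ over eligible nodes is the probability that there is a last eligible node. So each color has at most $s$ expected survivors. There are at most $1/\tau$ colors, and changing measure gives (a).

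For (b), condition on the color of $u$ and decompose according to the last eligible node. Let $t,t'$ range over the eligible nodes in path order. The probability that none survives is
$$\mathbb E\sum_t\alpha_t\prod_{t'\le t}(1-\alpha_{t'})^s\le\frac1s\le\frac\delta2,$$
because $s\alpha(1-\alpha)^s\le1-(1-\alpha)^s$ and the resulting sum telescopes. By (a) for stage $k-1$, the expected number of estimates on the path is at most $1+N_{k-1}$. So some estimate is inaccurate with probability at most $\delta/2$. ∎

**Lemma 5** *Let $z_j(v)\le5$. The coins determine an antichain of stage-$K$ survivors at or below $v$, each with $z_j<600$, which a path from $\mu_{j,v}$ meets with probability at least $0.99$.*

*Proof.* Put $\sigma_0=v$. Given $\sigma_{k-1}=u$, let $\sigma_k$ be the first survivor described in Lemma 4(b). Declare it undefined if $u$ is undefined, if $z_j(u)\ge600$, or if the event in Lemma 4(b) fails. For fixed coins, the possible values of $\sigma_k$ form an antichain, and $\sigma_k$ is whichever of them the path meets. Let $\zeta=\min(z_j,600)$, with $\zeta=600$ on undefined values. We claim that under $\mu_{j,v}$,
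$$\mathbb E\,\zeta(\sigma_k)\le\mathbb E\,\zeta(\sigma_{k-1})+2^{-d_k}. \tag{3}$$

Condition on $\sigma_{k-1}=u$ with $z_j(u)<600$; the other cases are trivial. This reveals no coins below $u$ and no stage-$k$ coins. Write $\sigma,d,i$ for $\sigma_k,d_k,i_k$, and let $A$ be the event that $\sigma$ is defined. By (1), $z_l+1\le2(z_{l+1}+1)$, so $z_i(u)\le601\cdot2^d$. On $A$ we have $|q_i(\sigma)-q_i(u)|\le3\tau$, and hence $z_i(\sigma)\le z_i(u)+\delta$.

Fix the coins. Let $f=\mu_{i,u}(A^c)$, and let $F=\sum_{i\le l<j}\rho_l\le2^d\rho_i$. Under the original, unweighted distribution,
$$\begin{aligned}
\mathbb E[c_j(\sigma)\mathbf 1_A\mid u]&=\mathbb E[c_i(\sigma)\mathbf 1_A\mid u]-\mathbb E[F\mathbf 1_A\mid u]\\
&\le(z_i(u)+\delta)\ell_i(u)-\mathbb E[F\mid u]+2^df\,\ell_i(u)\\
&=c_j(u)+(\delta+2^df)\ell_i(u).
\end{aligned}$$
Divide by $\ell_j(u)\ge4^{-d}\ell_i(u)$. The left side becomes the mean of $z_j(\sigma)\mathbf 1_A$ under $\mu_{j,u}$. Also, $\mu_{j,u}(A^c)\le8^df$. By Lemma 4(b), $f$ averages at most $\delta$ over the coins. The mean of $\zeta(\sigma)$ is therefore at most $z_j(u)+602\cdot8^d\delta=z_j(u)+2^{-d}$, proving (3).

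Summing over stages gives $\mathbb E\zeta(\sigma_K)\le6$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** The round-$j$ test on $(x,\rho)$ screens the nodes of the path *from the leaf upward*. At each final survivor $u$, it estimates $\pi_j(u,\rho)$ within $\kappa$, with failure probability $10^{-4}/N_K$. It fires if an estimate is at least $2\kappa$.

Let $W_k$ be the largest expected cost of running stages $1,\dots,k$ on the path from $v$ to $x\sim\mu_{i',v}$, over all $v$ and $i_k\le i'\le j$. Put $W_0=0$. We have $W_1\le sD_0$. For $k\ge2$, let $\chi$ bound the expected cost of computing a color. Then
$$W_k\le W_{k-1}+N_{k-1}\big[\chi+s(D_{i_k}+W_{k-1}+N_{k-1}\chi)\big].$$
Here $N_{k-1}$, $s$ and $\chi/D_{i_k}$ are all $2^{O(d_k)}$. So for some constant $C\ge1$, we have $W_k\le C^{d_k}(W_{k-1}+D_{i_k})$ for all $k\ge1$. Since the lags halve,
$$W_K\le\sum_kC^{2d_k}D_{i_k}.$$
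If $j=0$, this is $C^2D_0$. Otherwise $j-i_k\ge d_k/2$, and the sum is at most $D_j$ once $\Lambda\ge4C^4$. Now include the pressure estimates, noting that $N_K$ is a constant. For some constant $C'$, processing the path between any $v$ and $x\sim\mu_{j,v}$ costs at most $C'D_j$ expected draws.

Let the test stop without firing if it would exceed $100C'D_j$ draws or $100N_K$ pressure estimates. A union bound gives (B).

For (A), take $v$ with $z_j(v)\le5$. The nodes at or below $v$ are processed first, so each limit interrupts them with probability at most $0.01$. The antichain of Lemma 5 is missed with probability at most $0.01$. If it is met at $u$, then $(x,\rho)$ has conditional law $\mu_{j,u}$. By (2) and the accuracy of the estimate, the check at $u$ fails with probability at most $0.02$. So the test fires with probability at least $0.95>6/7$.

Taking $\Lambda\ge1600C'$ as well closes the induction. Algorithm 1 makes $O(4^J\xi^{-2}D_J)=(H+1)\xi^{-O(1)}$ draws, and Lemma 1 completes the proof. ∎

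## 4. Limits of Batch Sampling

**Theorem 3** *There is a constant $c>0$ such that the following holds for all small $\eta$ and all $1\le r\le c\log(1/\eta)$. Any estimator that uses $r$ batches needs at least $(1/\eta)^{c\log(1/\eta)/r}$ labels in the worst case, even with two classes.*

We nest the example of Section 2 and hide its decisions at random depths. The idea that revealing a coin one step earlier changes only higher-order conditional laws is classical (Hoover & Keisler, 1984).

### 4.1. A Hard Hierarchy

**Types and gates.** Start with a complete $M$-ary tree of depth $L=k(H+1)$. For $i=0,\dots,k$, call the nodes at height $i(H+1)$ the *level-$i$ roots*. Each has a type in $\{0,1\}$. The type $y$ of the top root is uniform.

Each root of level $i\ge1$ has an independent *secret*, uniform in $\{1,\dots,H\}$. Its descendants at that relative depth are its *gates*. The types of the level-$(i-1)$ roots under it are set by fair coins.

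- If its type is $1$, each gate flips one coin for all the level-$(i-1)$ roots under that gate.
- If its type is $0$, each child of a gate flips one coin for all the level-$(i-1)$ roots at or under that child.

The *gain* $\varphi_v$ is the type at a leaf, $-4^{-(i-1)}/2$ at a gate of a level-$i$ root, and $0$ elsewhere. Put
$$U=\max_S\sum_{v\in S}M^{-\mathrm{depth}(v)}\varphi_v,$$
where $S$ ranges over ancestor-closed sets. Equivalently, $U$ is the root value of the recursion
$$U(v)=\max\{0,\ \varphi_v+\text{average of }U\text{ over the children of }v\},$$
with $U(v)=\varphi_v$ at the leaves.

As $M\to\infty$, the value of a level-$i$ root converges in mean to $4^{-i}$ times its type. This follows by induction and the law of large numbers. Write $\Delta=4^{-(i-1)}$. Under type $1$, a gate has limiting value $0$ or $\Delta/2$ with equal probability, for an average of $\Delta/4$. Under type $0$, its limiting value is $0$. Hence $U\to4^{-k}y$.

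**The data.** Let $Q$ be a large multiple of $4^kM^L$. Replace each node $v$ of depth $h$ by a chain of $QM^{-h}$ splits, each shedding one point labeled $0$. Follow the chain by a fixed binary tree leading to the children of $v$ and to a *prize cluster* of $4Q^2M^{-h}$ points. This cluster splits into two equal halves, each arranged as a chain. Their fractions of label $1$ are $\frac12\pm\frac{1+\varphi_v}{4}$, in a pattern determined by $\varphi_v$. The resulting tree $T$ does not depend on the types or secrets, and it has $n=(L+1)(4Q^2+Q)$ points.

Charge $Q$ mistakes per split, that is, $\lambda=Q/n$. We claim that as $Q\to\infty$,
$$\Psi:=\min_m\big[\epsilon^*(m)+\lambda(m-1)\big]=\frac12-\frac{U}{4(L+1)}+o(1). \tag{4}$$
The points shed by the initial chains number $o(n)$ and can be ignored. All clusters are then evenly mixed, except the halves of prize clusters and their descendants. A split within a half saves at most one mistake, so it is never worth making. The splits outside all chains have total price $O(Q)=o(n)$. A pruning is therefore described by the ancestor-closed set of nodes whose initial chains it splits completely. Such a node pays $Q^2M^{-h}$ and saves $(1+\varphi_v)Q^2M^{-h}$ by splitting its prize cluster. This proves (4).

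For large $M$ and $Q$, the two values of $y$ thus give values of $\Psi$ that concentrate at distance $\Gamma=4^{-k}/(4(L+1))$ from each other.

### 4.2. What the Queries Reveal

Consider a stronger kind of query. It names a leaf of the $M$-ary tree and returns its type, along with the secrets of all roots above it. This determines every gain on the path, so it can simulate a label query.

**Lemma 6** *With $N$ such queries in $r\le k$ batches, the probability of guessing $y$ is at most $\frac12+kN/H^{\lfloor k/r\rfloor}$.*

*Proof.* We may assume the algorithm is deterministic. A level-$0$ root is *exposed* if it is queried. A higher root is exposed if one of its gates has two children that each lead to an exposed root of the next level down.

Fix the secrets and a set of queries. We claim that the law of the answers under an unexposed root does not depend on its type. By induction, only the types of the exposed roots at the next level down affect this law. Under each gate, these roots lie below at most one child. For either type, they therefore share one fair coin per gate, which proves the claim. It follows that every transcript leaving the top root unexposed is equally likely under $y=0$ and $y=1$. It remains to bound the probability that the top root is exposed.

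Consider batch $b$, with $N_b$ queries, and condition on the earlier answers. Call a root *fresh* if no earlier query lies under it. The secrets of fresh roots are still independent and uniform. A fresh root is *$0$-forked* if batch $b$ has a query under it. It is *$e$-forked* if one of its gates has two children that each lead to an $(e-1)$-forked root of the next level down.

Take a fresh root and condition on the secrets strictly below it. Suppose it has $\nu$ roots at the next level down that are $(e-1)$-forked. The paths to them branch at no more than $\nu$ depths, and its own secret equals one of these with probability at most $\nu/H$. By induction, each level has at most $N_b/H^e$ expected $e$-forked roots. Put $d=\lfloor k/r\rfloor$. Summing over levels and batches, the probability that any root is ever $d$-forked is at most $kN/H^d$.

Now suppose the top root is exposed. This is witnessed by a complete binary tree of exposed roots, of depth $k$. Mark each with the first batch that has a query under it. The marks never decrease going down. Starting at the top, move to a descendant with a larger mark whenever one exists within $d$ levels. There are at most $r-1$ moves. So we stop at a root of level at least $d$ whose witness descendants share its mark for $d$ levels. This root is $d$-forked in that batch. ∎

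**Proof of Theorem 3.** Put $H=2^k$, and take the largest $k$ for which $\Gamma\ge5\eta$. Then $k=\Theta(\log1/\eta)$.

Suppose an $r$-batch estimator always uses at most $N$ labels. The minimizer in (4) has $\lambda(m-1)\le1$. Rounding $m-1$ up to a multiple of $\lfloor\eta/\lambda\rfloor$, which is positive for large $Q$, loses at most $\eta$. So only $O(1/\eta)$ values of $m$ need be considered. Run the estimator $O(\log1/\eta)$ times on each, all in parallel, and take medians. This still uses $r$ batches, and it finds $\Psi$ within $2\eta$ with probability $0.9$. For large $M$ and $Q$, it identifies $y$ with probability at least $0.8$.

Lemma 6 now gives
$$N\ge2^{\,k\lfloor k/r\rfloor-O(k)},$$
which is the claimed bound when $r$ is at most a small constant times $k$. ∎
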